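# Average-Case Iterative Voting to All Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** In iterative plurality voting, agents begin with truthful votes and take turns playing best responses. Kavner and Xia classified the expected welfare loss of this process for three alternatives and strictly positive i.i.d. preferences. For almost every distribution, however, their theorem says only that the loss is exponentially small, and it leaves the sign open.

For any fixed number $m\ge3$ of alternatives and any strictly positive i.i.d. preferences, we expand the expected loss with $n$ agents to all orders as $\rho^n\sum_{j\ge0}c_jn^{(1-j)/2}$. The base $\rho$ is explicit and the coefficients are periodic in $n$. If all coefficients vanish on a residue class, the loss there is exponentially smaller than $\rho^n$. These results hold for every utility vector when $m=3$ or when at most two alternatives are most likely to be ranked first, and for every rational utility vector otherwise.

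When second place is worth more than last place, we obtain the sign and leading constant for almost every distribution. Under the same condition, iterative voting improves expected welfare in large electorates for every Mallows model with dispersion in $(0,1)$ and every Plackett–Luce model with a unique largest weight. Finally, every rate $\pm n^{(1-j)/2}$ occurs, with Borda utilities and $\max\{5,j+4\}$ alternatives.

## 1 Introduction

Suppose a hiking club picks its next trail through an online poll that shows the running totals. A member who finds her favorite far behind may move her vote to one of the two front-runners. Someone else may then answer by moving his. When nobody wants to move again, the club may have chosen a different trail than it would have under sincere voting. Is the club better off?

Iterative voting (IV), introduced by Meir et al. [10], models this exchange as a sequence of best responses. Brânzei et al. [1] measured its cost by comparing the welfare of the truthful winner with that of the worst reachable equilibrium winner. Kavner and Xia [5] showed that this loss can be linear in the number $n$ of agents. They also showed that its expectation, the *expected additive dynamic price of anarchy* (EADPoA), is $-\Omega(1)$ under the impartial culture. A negative value means that strategic voting helps.

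Kavner and Xia [6] later treated all strictly positive i.i.d. preferences over three alternatives. Their main theorem places the EADPoA in one of the classes $\pm\Theta(\sqrt n)$ and $\pm\Theta(1)$, or bounds its absolute value by $O(n^{-1/2})$, $O(n^{-1})$ or $O(e^{-\Theta(n)})$. The three bounds give neither a sign nor a matching lower bound. The last of them applies whenever a single alternative is most likely to be ranked first, which is true of almost every distribution. For such distributions, the club's question remains unanswered.

### 1.1 Our Contribution

We analyze the EADPoA on its own exponential scale, to all orders, and for any number of alternatives. Let $\lambda_{(1)}\ge\lambda_{(2)}$ be the two largest probabilities with which an alternative is ranked first, and put
$$\rho=1-\Big(\sqrt{\lambda_{(1)}}-\sqrt{\lambda_{(2)}}\Big)^2 .$$

**Theorem 1 (Informal).** *Fix $m\ge3$ and a strictly positive i.i.d. preference distribution. Let the utility vector be rational, or arbitrary if $m=3$ or if at most two alternatives attain $\lambda_{(1)}$. Then $\mathrm{EADPoA}/\rho^n$ has a complete asymptotic expansion in powers of $n^{-1/2}$ with periodic coefficients. On each residue class it is either asymptotic to $c\,n^{(1-j)/2}$, with $c\ne0$ and an integer $j\ge0$, or exponentially small.*

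Two further theorems make this classification concrete and show that it is tight.

- **Explicit rates (Theorem 2).** If at most two alternatives attain $\lambda_{(1)}$, then only the parity of $n$ matters and $j\le4$. If the two most popular first choices are strictly ahead of the rest, a table gives the exact leading term in all cases except one, in which $\mathrm{EADPoA}/\rho^n$ is exponentially small. When second place is worth more than last place, this settles the sign for almost every distribution and for the standard Mallows and Plackett–Luce models (Corollaries 1 and 2).
- **Every order occurs (Theorem 3).** With Borda utilities and $m\ge5$, each rate $\pm n^{(1-j)/2}$ with $0\le j\le m-4$ is attained. Hence the finite list of rates in [6] has no analogue that is valid for all $m$. No expansion of fixed length can decide the sign for all $m$ either.

With at most two leading alternatives, a change of measure reduces the problem to a planar random walk. With three or more, we identify the reachable equilibrium winners and write the loss as a combination of orthant probabilities. We expand these with a remainder bound that is uniform in the number of terms. That uniformity rules out any rate between polynomial and exponential.

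Section 2 gives the model, Section 3 the results, and Section 4 their limits. The lemmas and Theorem 3 are proved in Appendices A–D.

### 1.2 Related Work

Convergence of iterative plurality is due to Meir et al. [10], and Reyhani and Wilson [15] showed that the set of potential winners never grows. Rabinovich et al. [14] proved that recognizing reachable equilibria is NP-complete. Mousseau et al. [11] studied which alternatives are possible or necessary iterative winners. Our Lemma 1 describes these winners when every ranking is well represented, extending the two-way case of [5] and the three-alternative case of [6]. To our knowledge, [6] is the strongest earlier result on the EADPoA beyond the impartial culture. It names $m>3$ as an open direction.

Xia [17] determined when ties in large elections are polynomially or exponentially unlikely. Exponential rates for pivot probabilities appear in Chamberlain and Rothschild [3] and Myerson [12], and our change of measure is the classical one from large deviations. Probability estimates alone do not give the EADPoA, because gains and losses can cancel.

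Closest in method, Caizergues et al. [2] use Cauchy integrals and saddle points to expand the probability that a given alternative is the Condorcet winner. They obtain parity-dependent coefficients and a procedure for higher-order terms. Appendix C starts from the same kind of integral and adds a factorial remainder bound, to which we apply classical optimal truncation. It also uses a relation among half-space indicators due to Varchenko and Gel'fand [16]. Appendix D controls pairwise margins by adjacent swaps, in the spirit of McGarvey [9].

## 2 Preliminaries

**Basic setting.** There are $n$ agents and a set $\mathcal A=[m]$ of $m\ge3$ alternatives. A profile $P=(R_1,\dots,R_n)$ gives each agent a ranking from the set $\mathcal L(\mathcal A)$ of strict linear orders. We write $P[a\succ b]$ for the number of agents who prefer $a$ to $b$. We say that $a$ *beats* $b$ if $P[a\succ b]>P[b\succ a]$, or if these numbers are equal and $a<b$.

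Each agent votes for one alternative, and $s_c$ is the number of votes for $c$. The highest score wins, with ties going to the smallest index. Outside the description of the dynamics, $s_c$ refers to the truthful votes $\mathit{top}(R_j)$.

**Rank-based additive utility.** Fix $\vec u$ with $u_1\ge\dots\ge u_m\ge0$ and $u_1>u_m$. Let $u(R,c)=u_i$ when $c$ has position $i$ in $R$. The social welfare of $c$ is $\mathrm{SW}(c)=\sum_ju(R_j,c)$. Borda utilities are $(m-1,\dots,1,0)$.

**Iterative plurality voting.** The *potential winners* $\mathrm{PW}$ are the current winner and the alternatives that one extra vote would make the winner. Voting starts truthfully. In a step, an agent whose vote $x$ is not the winner switches to her favorite member of $\mathrm{PW}\setminus\{x\}$, provided that this member is not already the winner.

These are the direct best responses that occur from the truthful profile [1, 6], and every sequence of them ends in an equilibrium [10, 15]. We write $\mathrm{EW}(P)$ for the set of winners of the equilibria reachable in this way.

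### 2.1 Dynamic Price of Anarchy

**Definition 1 (Adversarial loss [1, 5]).** If $w$ is the truthful winner of $P$, then
$$\mathrm D^+(P)=\mathrm{SW}(w)-\min_{c\in\mathrm{EW}(P)}\mathrm{SW}(c).$$

**Definition 2 (EADPoA [5]).** For a distribution $\pi$ on $\mathcal L(\mathcal A)$,
$$E_n=\mathrm{EADPoA}_{\vec u}(\pi^n)=\mathbb E_{P\sim\pi^n}\big[\mathrm D^+(P)\big].$$

We call $\pi$ *strictly positive* if every ranking has positive probability. Note that $|\mathrm D^+(P)|\le u_1n$.

## 3 Characterization of Average-Case Iterative Voting

Let $\lambda_c=\Pr_{R\sim\pi}(\mathit{top}(R)=c)$, and sort these numbers as $\lambda_{(1)}\ge\dots\ge\lambda_{(m)}$. The alternatives attaining $\lambda_{(1)}$ are the *leaders*. The outcome can change only when the truthful vote is nearly tied, and $\rho=1-(\sqrt{\lambda_{(1)}}-\sqrt{\lambda_{(2)}})^2$ is the cost per agent of the most likely such tie. In particular, $\rho=1$ exactly when there are at least two leaders.

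With three or more leaders, the adversary may choose among several equilibria by comparing their welfare. We need a mild condition to handle this comparison.

**Definition 3.** The pair $(\pi,\vec u)$ is *admissible* if at least one of the following holds:

- (A1) there are at most two leaders;
- (A2) the expected utilities $\mathbb E[u(R,c)]$ of the leaders are pairwise distinct;
- (A3) $u_2-u_m,\dots,u_{m-1}-u_m$ are integer multiples of one positive number.

Condition (A3) holds for every rational $\vec u$. It also holds for every $\vec u$ when $m=3$, so the whole setting of [6] is covered.

**Remark.** The parameters $m,\vec u,\pi$ are fixed as $n\to\infty$, and constants may depend on them. A sequence is *negligible* if it is $O(e^{-\varepsilon n})$ for some $\varepsilon>0$. We write $x_n\sim y_n$ if $x_n/y_n\to1$, and $\mathbb E[X;\mathcal E]$ for $\mathbb E[X\mathbf 1_{\mathcal E}]$. In the expression $2\pi$, the symbol $\pi$ is the circle constant.

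**Theorem 1.** *Let $m\ge3$, let $\pi$ be strictly positive, and let $(\pi,\vec u)$ be admissible. There are an integer $L\ge1$ and real numbers $c_j(n)$, depending only on $j$ and $n\bmod L$, such that for every fixed $K\ge1$,*
$$E_n=\rho^n\Big(\sum_{j=0}^{K-1}c_j(n)\,n^{(1-j)/2}+O\big(n^{(1-K)/2}\big)\Big).\tag{1}$$
*On each residue class modulo $L$, exactly one of the following holds:*

1. *$E_n\sim c\,n^{(1-j)/2}\rho^n$ for some $c\neq0$ and some integer $j\ge0$;*
2. *$E_n/\rho^n$ is negligible.*

*Proof.* We first describe the equilibrium winners. Call a profile *rich* if every ranking occurs in it at least $m^2$ times.

**Lemma 1.** *Let $w$ be the truthful winner of $P$, and let $W$ be the set of potential winners at the truthful vote.*

- *(a) If $|W|=1$, then $\mathrm{EW}(P)=\{w\}$. If $|W|=2$, the only equilibrium winner is the member of $W$ that beats the other.*
- *(b) If $P$ is rich, $|W|\ge2$ and $m\ge4$, then $\mathrm{EW}(P)=\{c\in W:\ c\text{ beats some other member of }W\}$.*
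- *(c) If $P$ is rich and $|W|=m=3$, then $\mathrm{EW}(P)$ consists of the winners of the two pairwise contests that involve $w$.*

The proof is in Appendix A. We now distinguish two cases.

**Step 1: At most two leaders.** Call a pair $a<b$ *critical* if $\lambda_a,\lambda_b$ equal $\lambda_{(1)},\lambda_{(2)}$ in some order. Define
$$T_{ab}=\mathbb E\Big[\big(\mathrm{SW}(a)-\mathrm{SW}(b)\big)\big(\mathbf 1\{s_a=s_b,\ b\text{ beats }a\}-\mathbf 1\{s_b=s_a+1,\ a\text{ beats }b\}\big)\Big].$$

**Lemma 2.** *If there are at most two leaders, then $\rho^{-n}\big(E_n-\sum_{a<b\text{ critical}}T_{ab}\big)$ is negligible.*

To evaluate $T_{ab}$, fix a critical pair. Let $\kappa=\sqrt{\lambda_b/\lambda_a}$ and $V(R)=u(R,a)-u(R,b)$. Let $\mathcal T_a$ be the set of rankings that put neither $a$ nor $b$ first and prefer $a$ to $b$. Define $\mathcal T_b$ symmetrically. Put
$$p=\pi(\mathcal T_a),\qquad q=\pi(\mathcal T_b),\qquad G=\mathbb E[V;\mathcal T_a],\qquad H=-\mathbb E[V;\mathcal T_b],$$
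$$A=\kappa\,\mathbb E[V;\mathit{top}=a],\qquad B=-\kappa^{-1}\mathbb E[V;\mathit{top}=b],\qquad \Delta=A-B+G-H.$$
Strict positivity gives $A,B>0$ and $G,H\ge0$. Informally, $p-q$ says which of the two alternatives has the majority in a tied election, and $\Delta$ says which has the higher welfare there. We also set
$$h_n=\begin{cases}(1+\kappa)(G+H)+\Delta,&n\text{ even},\\ (1+\kappa)(G+H)-\kappa\Delta,&n\text{ odd}.\end{cases}$$

The number $v=2\sqrt{\lambda_{(1)}\lambda_{(2)}}/\rho$ lies in $(0,1)$ and is the same for all critical pairs. So are the integrals
$$J_k=\frac1{2\pi}\int_0^{2\pi}(1-\cos\theta)^k\,(1-v+v\cos\theta)^{n-1}\,d\theta .$$
By Laplace's method [18], $J_k$ has a complete expansion in the powers $n^{-k-1/2},n^{-k-3/2},\dots$, and
$$J_0\sim(2\pi vn)^{-1/2},\qquad J_1\sim\frac{J_0}{2vn},\qquad J_2\sim\frac{3J_0}{(2vn)^2}.\tag{2}$$

**Lemma 3.** *Let $F=\Delta J_0-(A-B)J_1$ and $F'=\Delta J_0-(3A+B+\Delta)J_1+2AJ_2$. Up to a negligible term,*
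$$\frac{T_{ab}}{n\rho^{n-1}}=\begin{cases}F,&p<q,\\ -\kappa F',&p>q,\\ \tfrac12(F-\kappa F'-Y),&p=q.\end{cases}$$
*On each parity class, $Y$ has a complete expansion in integer powers of $1/n$, and*
$$Y=\frac{2h_n}{2\pi n\sqrt{v(1-v)}}+O(n^{-2}).$$

Both lemmas are proved in Appendix B. Summing over the critical pairs gives, up to a negligible term,
$$\frac{E_n}{n\rho^{n-1}}=\alpha_0J_0+\alpha_1J_1+\alpha_2J_2-\tfrac12\sum_{\text{pairs with }p=q}Y,\tag{3}$$
where $\alpha_0,\alpha_1,\alpha_2$ are constants. This proves (1) with $L=2$.

Suppose that some $\alpha_k$ is nonzero, and take the least such $k$. The right side of (3) then has a nonzero term of order $n^{-k-1/2}$, which the integer powers in $Y$ cannot cancel. So the first alternative of the theorem holds, with $j\le2k\le4$.

Suppose instead that all $\alpha_k$ vanish. A pair with $p<q$ contributes nothing to $\alpha_2$, while a pair with $p\ge q$ contributes $-2\kappa A$ or $-\kappa A$. Hence every critical pair has $p<q$, the right side of (3) is zero, and the second alternative holds.

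**Step 2: At least three leaders.** Here $\rho=1$. Call a sequence $x_n$ *regular with period $L$* if there are constants $C,\varepsilon,n_0>0$ and coefficients $\gamma_j(n)$, depending only on $j$ and $n\bmod L$, such that
$$\Big|x_n-\sum_{j<K}\gamma_j(n)n^{-j/2}\Big|\le C\Big(\frac{CK}{n}\Big)^{K/2}+Ce^{-\varepsilon n}\qquad\text{for all }n\ge n_0\text{ and }K\ge1.\tag{4}$$
Negligible sequences are regular, and so are linear combinations of regular sequences. If all coefficients vanish on a residue class, taking $K=\lfloor n/(eC)\rfloor$ in (4) shows that $x_n$ is negligible on that class.

A *centered statistic* is a sum $\Phi=\sum_j\varphi(R_j)$, where $\varphi:\mathcal L(\mathcal A)\to\mathbb Z$ has mean zero under $\pi$.

**Lemma 4.** *Let $\pi$ be strictly positive. Let $Q$ be a function of the truth values of finitely many fixed inequalities $\Phi_i\ge b_i$, with $\Phi_i$ centered statistics and $b_i\in\mathbb Z$. For every $g:\mathcal L(\mathcal A)\to\mathbb R$, the sequence $n^{-1}\mathbb E\big[Q\sum_jg(R_j)\big]$ is regular. Its period can be taken to be $1$ if all the $\varphi_i$ vanish on a common ranking.*

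The proof is in Appendix C. To apply the lemma, consider the statistics
$$s_a-s_b,\qquad P[a\succ b]-P[b\succ a],\qquad \mathrm{SW}(a)-\mathrm{SW}(b)\qquad(a\ne b).$$
Call $P$ *typical* if it is rich and each of these statistics whose mean is nonzero has the sign of its mean and absolute value at least $2$. By Hoeffding's inequality [4], the probability that $P$ is not typical is negligible.

Let $\ell$ be the welfare minimizer in $\mathrm{EW}(P)$ with the smallest index. We claim that on typical profiles, $w$ and $\ell$ are determined by finitely many fixed inequalities on centered statistics.

- All potential winners are leaders. Thus $w$ and $W$ are determined by inequalities on the differences $s_a-s_b$ between leaders, which are centered.
- Each pairwise margin is either centered or has a fixed sign. By Lemma 1, $\mathrm{EW}(P)$ is therefore determined too.
- It remains to compare $\mathrm{SW}(a)$ with $\mathrm{SW}(b)$ for distinct $a,b\in W$. If their means differ, the result is fixed. Otherwise (A3) holds, with some unit $\beta>0$, and
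$$\mathrm{SW}(a)-\mathrm{SW}(b)=(u_1-u_m)(s_a-s_b)+\beta\,\Phi_{ab},$$
where $\Phi_{ab}$ is a sum of integer contributions of the agents. The other two terms have mean zero, so $\Phi_{ab}$ is centered. Since $s_a-s_b\in\{-1,0,1\}$ on $W$, finitely many inequalities decide the comparison.

This proves the claim. So there are bounded functions $Q_c$ of the kind in Lemma 4 that equal $\mathbf 1\{w=c\}-\mathbf 1\{\ell=c\}$ on typical profiles. On those profiles $\mathrm D^+(P)=\sum_cQ_c\,\mathrm{SW}(c)$, and both sides are $O(n)$ on all profiles. Hence $E_n/n$ is regular.

The scores of two given leaders differ by at most one with probability $O(n^{-1/2})$. Therefore $E_n=O(\sqrt n)$ and $\gamma_0=0$. Setting $c_j=\gamma_{j+1}$ gives (1), and the observation after (4) gives the dichotomy. ∎

The first step of the proof yields closed formulas. Let $\omega=1/(\rho\sqrt{2\pi v})$.

**Theorem 2.** *Let $m\ge3$, let $\vec u$ be arbitrary, and let $\pi$ be strictly positive with at most two leaders. Then Theorem 1 holds with $L=2$ and $j\le4$, and*
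$$c_0=\omega\sum_{a<b\text{ critical}}\Delta\cdot\Big(\mathbf 1\{p<q\}-\kappa\,\mathbf 1\{p>q\}+\tfrac{1-\kappa}{2}\,\mathbf 1\{p=q\}\Big).\tag{5}$$
*If $\lambda_{(2)}>\lambda_{(3)}$, there is exactly one critical pair, and Table 1 gives the behavior of $E_n$ on each parity class.*

| Majority | Further conditions | $E_n/\rho^n$ |
|---|---|---|
| $p<q$ | $\Delta\ne0$ | $\sim\omega\Delta\sqrt n$ |
| $p<q$ | $\Delta=0,\ A\ne B$ | $\sim\dfrac{\omega(B-A)}{2v\sqrt n}$ |
| $p<q$ | $\Delta=0,\ A=B$ | negligible |
| $p>q$ | $\Delta\ne0$ | $\sim-\omega\kappa\Delta\sqrt n$ |
| $p>q$ | $\Delta=0$ | $\sim\dfrac{\omega\kappa(3A+B)}{2v\sqrt n}>0$ |
| $p=q$ | $(1-\kappa)\Delta\ne0$ | $\sim\frac12\omega(1-\kappa)\Delta\sqrt n$ |
| $p=q$ | $(1-\kappa)\Delta=0,\ h_n\ne0$ | $\sim-\dfrac{h_n}{2\pi\rho\sqrt{v(1-v)}}$ |
| $p=q$ | $(1-\kappa)\Delta=0,\ h_n=0$ | $\sim\dfrac{\omega\big(\kappa(3A+B+\Delta)-A+B\big)}{4v\sqrt n}>0$ |

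*Table 1: The EADPoA when $\lambda_{(2)}>\lambda_{(3)}$. The cases are exhaustive.*

*Proof.* Step 1 above gave $L=2$ and $j\le4$. Formula (5) and the table follow by inserting (2) into Lemmas 2 and 3. Only the positivity in the last row needs an argument. Let $N=\kappa(3A+B+\Delta)-A+B$.

If $\Delta=0$, then $h_n=0$ forces $G=H=0$. Hence $A=B$ and $N=4\kappa A>0$.

Otherwise $\kappa=1$ and $N=2A+2B+\Delta$. For odd $n$, the condition $h_n=0$ gives $\Delta=2(G+H)\ge0$, so $N>0$. For even $n$ it gives $B=A+3G+H$, so $N=4A+4G>0$. ∎

**Remark.** Table 1 corrects one entry of [6, Table 1], which reports $-\Theta(1)$ for odd $n$ whenever $1$ and $2$ are leaders, $\pi_{321}=\pi_{312}$ and $u_2>u_3$. Here $\pi_{xyz}$ is the probability of $x\succ y\succ z$. Take $\pi_{132}=\pi_{213}=0.4$ and give each other ranking probability $0.05$. Then $\kappa=1$, $p=q$, and $h_n=-0.15(u_2-u_3)$ for odd $n$. So $E_n$ has a positive limit along odd $n$.

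For almost every distribution, IV helps exactly when the majority and the welfare comparison agree in a tied election.

**Corollary 1.** *Let $m\ge3$ and $u_2>u_m$. For Lebesgue-almost every $\pi$, there is one critical pair, $\rho<1$, and $E_n\sim c_0\sqrt n\,\rho^n$ with $c_0\ne0$. Moreover, $c_0<0$ if and only if $(p-q)\Delta>0$.*

*Proof.* Almost every $\pi$ is strictly positive and has distinct $\lambda_c$. For a pair $a<b$, choose a ranking with $a$ second and $b$ last, and a second ranking obtained by exchanging $a$ and $b$. Moving mass $t$ from the second to the first leaves every $\lambda_c$ fixed. It raises $p-q$ by $2t$ and $\Delta$ by $2t(u_2-u_m)$. By Fubini's theorem, $(p-q)\Delta\ne0$ almost everywhere. Now apply Table 1. ∎

A Mallows model [8] with dispersion $\phi\in(0,1)$ has $\pi(R)\propto\phi^{d(R,R_0)}$, where $d$ is the Kendall distance to a reference ranking $R_0$. A Plackett–Luce model [7, 13] has positive weights $\theta_c$ and sorts the alternatives by increasing $X_c/\theta_c$, where the $X_c$ are i.i.d. exponential variables.

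**Corollary 2.** *Let $m\ge3$ and $u_2>u_m$. Let $\pi$ be a Mallows model with $\phi\in(0,1)$ and any reference ranking, or a Plackett–Luce model with a unique largest weight. Then $E_n\sim c_0\sqrt n\,\rho^n$ with $c_0<0$. In the Mallows case,*
$$\rho=1-\frac{(1-\sqrt\phi)^2(1-\phi)}{1-\phi^m}.$$

*Proof.* In the Mallows model, the $i$-th alternative of $R_0$ has $\lambda=\phi^{i-1}(1-\phi)/(1-\phi^m)$. In the Plackett–Luce model, $\lambda_c\propto\theta_c$. Both therefore have a unique leader.

By (5), it suffices to show $(p-q)\Delta>0$ for each critical pair. This product is unchanged when the roles of $a$ and $b$ are exchanged, so we may let $a$ be the leader.

A ranking with $a\succ b$ is strictly more likely than the ranking obtained by exchanging $a$ and $b$. For Mallows, $a$ and $b$ are the first two alternatives of $R_0$, so the exchange raises the distance by one. For Plackett–Luce, $\pi(R)=\prod_i\big(\theta_{r_i}/\sum_{l\ge i}\theta_{r_l}\big)$ for $R=(r_1\succ\dots\succ r_m)$, and the exchange increases some denominators and decreases none. It follows that $p>q$ and, since $u_2>u_m$, that $G>H$. Next,
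$$A-B=\sqrt{\lambda_a\lambda_b}\,\Big(\mathbb E[u(R,a)\mid\mathit{top}=b]-\mathbb E[u(R,b)\mid\mathit{top}=a]\Big).$$
Given the first choice, the remaining order follows the same model on the remaining alternatives. For Mallows the two expectations are therefore equal. For Plackett–Luce the first is at least the second, because $a$ and $b$ face the same rivals and $\theta_a>\theta_b$. Hence $\Delta>0$. ∎

With more leaders, the bound $j\le4$ fails, and every exponent allowed by Theorem 1 is needed.

**Theorem 3.** *Let $m\ge5$, let $\vec u$ be the Borda vector, and let $0\le j\le m-4$. For each choice of sign there are a strictly positive $\pi$ and $c>0$ such that $E_n\sim\pm c\,n^{(1-j)/2}$.*

The proof is in Appendix D. It builds a family of distributions on which $E_n$ is linear in the parameters, up to a negligible term, and then cancels the first $j$ coefficients.

## 4 Discussion and Future Directions

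An additive estimate of the EADPoA says nothing about its sign when one alternative leads, since the whole effect is then exponentially small. Dividing by $\rho^n$ recovers that information. The relevant welfare comparison $\Delta$ is the one made in a tied election, which can differ from the comparison of unconditional expected utilities. Theorem 3 shows that with many leaders the sign can depend on an arbitrarily late term of the expansion.

Several questions remain open.

- In the second alternative of Theorem 1 we do not find the smaller exponential rate. This case includes an open set of distributions when $u_2=u_m$, where $\Delta=0$ and $A=B$ always hold.
- With three or more leaders, our coefficients are sums of Gaussian integrals rather than closed forms. We do not know whether $j$ is bounded for each fixed $m$.
- We do not treat inadmissible pairs. These require $m\ge4$, incommensurable utility gaps, and at least three leaders, two of which have equal expected utility.
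- Our constants are not uniform in $\pi$. Uniform estimates would be a first step toward the smoothed model proposed in [6].

## References

1. S. Brânzei, I. Caragiannis, J. Morgenstern, and A. D. Procaccia. How bad is selfish voting? *AAAI*, 2013.
2. E. Caizergues, F. Durand, M. Noy, É. de Panafieu, and V. Ravelomanana. Probability of a Condorcet winner for large electorates: An analytic combinatorics approach. arXiv:2505.06028, 2025.
3. G. Chamberlain and M. Rothschild. A note on the probability of casting a decisive vote. *Journal of Economic Theory* 25, 1981.
4. W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 1963.
5. J. Kavner and L. Xia. Strategic behavior is bliss: Iterative voting improves social welfare. *NeurIPS*, 2021.
6. J. Kavner and L. Xia. Average-case analysis of iterative voting. arXiv:2402.08144. We refer to the version covering all strictly positive distributions on three alternatives.
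7. R. D. Luce. *Individual Choice Behavior*. Wiley, 1959.
8. C. L. Mallows. Non-null ranking models. I. *Biometrika* 44, 1957.
9. D. C. McGarvey. A theorem on the construction of voting paradoxes. *Econometrica* 21, 1953.
10. R. Meir, M. Polukarov, J. S. Rosenschein, and N. R. Jennings. Convergence to equilibria in plurality voting. *AAAI*, 2010.
11. V. Mousseau, H. Surugue, M. Tydrichová, and A. Wilczynski. On iterative voting outcomes in plurality elections. *COMSOC*, 2025.
12. R. B. Myerson. Large Poisson games. *Journal of Economic Theory* 94, 2000.
13. R. L. Plackett. The analysis of permutations. *Applied Statistics* 24, 1975.
14. Z. Rabinovich, S. Obraztsova, O. Lev, E. Markakis, and J. S. Rosenschein. Analysis of equilibria in iterative voting schemes. *AAAI*, 2015.
15. R. Reyhani and M. C. Wilson. Best reply dynamics for scoring rules. *ECAI*, 2012.
16. A. N. Varchenko and I. M. Gel'fand. Heaviside functions of a configuration of hyperplanes. *Functional Analysis and Its Applications* 21, 1987.
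17. L. Xia. How likely are large elections tied? *EC*, 2021.
18. R. Wong. *Asymptotic Approximations of Integrals*. SIAM, 2001.

## Appendix A: Equilibrium Winners

*Proof of Lemma 1.* If $|W|=1$, no step is possible, so assume $|W|\ge2$. Let $\tilde s_c=s_c-c/m$. The winner maximizes $\tilde s$, and $c$ is a potential winner exactly when $\tilde s_c>\max_d\tilde s_d-1$. List the potential winners by decreasing $\tilde s$ as a *queue* $(c_1,\dots,c_k)$.

**Step 1: The effect of one move.** Suppose that a vote moves from $x$ to $c_i$, where $i\ge2$ and $x\notin\{c_1,c_i\}$. The new potential winners are those whose new adjusted score exceeds the old value of $\tilde s_{c_i}$. The new queue is therefore
$$(c_i,c_1,\dots,c_{i-1}),\quad\text{with $x$ deleted if it occurs}.\tag{6}$$
So the set of potential winners never grows and always has at least two members.

Moreover, every agent who votes for a potential winner votes for her favorite potential winner. This is true initially. It is preserved because the set only shrinks and the mover's old vote $x$ is not in the new queue.

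**Step 2: Equilibria.** Let $c$ win at an equilibrium, and let $d$ be another member of the final queue. An agent who votes for neither cannot move, so she prefers $c$ to $d$. By Step 1, agents voting for $c$ prefer $c$ to $d$, and agents voting for $d$ prefer $d$ to $c$. In terms of the final scores, $P[d\succ c]=s_d$ and $P[c\succ d]\ge s_c$. Since $\tilde s_c>\tilde s_d$, it follows that $c$ beats $d$.

Thus every equilibrium winner beats another member of $W$. Also, once the queue is a pair, the member that beats the other wins in the end. This proves (a) and one inclusion of (b).

For (c), the first move goes from $c_2$ to $c_3$ or from $c_3$ to $c_2$, and a rich profile allows both. By (6), they leave the pairs $\{c_1,c_3\}$ and $\{c_1,c_2\}$, respectively.

**Step 3: Reaching any pair.** Let $m\ge4$, let $P$ be rich, and fix distinct $a,b\in W$. It suffices to reach a queue consisting of $a$ and $b$.

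If $W=\mathcal A$, pick $x\notin\{c_1,a,b\}$, and let $y$ be the last member of the queue other than $x$. Let an agent who ranks $x$ first and $y$ second move. By (6), this deletes only $x$.

We may therefore assume that some alternative $z$ is outside the queue. Using agents who rank $z$ first and have a suitable second choice, we can add a vote to any $c_i$ with $i\ge2$. A vote for $c_k$ rotates the queue. If $k\ge3$, a vote for $c_{k-1}$ deletes only $c_k$. So we can rotate any unwanted alternative to the end and delete it. Fewer than $m^2$ moves leave exactly $a$ and $b$, and richness supplies the required agents. ∎

## Appendix B: Two-Way Ties

For distinct $a,b$, let $\kappa=\sqrt{\lambda_b/\lambda_a}$ and $\rho_{ab}=1-(\sqrt{\lambda_a}-\sqrt{\lambda_b})^2$. Define the tilted distribution
$$\pi^*(R)=\pi(R)\,\kappa^{\mathbf 1\{\mathit{top}(R)=a\}-\mathbf 1\{\mathit{top}(R)=b\}}\big/\rho_{ab}.$$
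Under $\pi^*$, each of $a$ and $b$ is ranked first with probability $\sqrt{\lambda_a\lambda_b}/\rho_{ab}$, and any other $c$ with probability $\lambda_c/\rho_{ab}$. For every profile,
$$\Pr\nolimits_\pi(P)=\rho_{ab}^{\,n}\,\kappa^{-(s_a-s_b)}\Pr\nolimits_{\pi^*}(P).\tag{7}$$

*Proof of Lemma 2.* Fix a leader $x$. The critical pairs are the pairs $\{x,y\}$ with $y\neq x$ and $\lambda_y=\lambda_{(2)}$. For $y\ne x$, let $\mathcal E_y=\{s_y\ge s_x-1\}$. Apply (7) with $(a,b)=(x,y)$. Here $\kappa\le1$, so for every event $\mathcal F$,
$$\Pr\nolimits_\pi(\mathcal E_y\cap\mathcal F)\le\kappa^{-1}\rho_{xy}^{\,n}\Pr\nolimits_{\pi^*}(\mathcal F).$$

If $\{x,y\}$ is not critical, then $\rho_{xy}<\rho$, so $\rho^{-n}\Pr(\mathcal E_y)$ is negligible.

If $\{x,y\}$ is critical, then $\rho_{xy}=\rho$. Since there are at most two leaders, $\lambda_z<\sqrt{\lambda_x\lambda_y}$ for all $z\notin\{x,y\}$. Let $\mathcal F_y$ be the event that some such $z$ has $s_z\ge\min(s_x,s_y)-1$. It has negligible probability under $\pi^*$ by Hoeffding's inequality, so $\rho^{-n}\Pr(\mathcal E_y\cap\mathcal F_y)$ is negligible.

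Outside these exceptional events there are two possibilities.

- No $\mathcal E_y$ holds. Then $x$ is the only potential winner, and $\mathrm D^+$ and the integrands of all the $T_{ab}$ are zero.
- Some $\mathcal E_y$ holds, the pair $\{x,y\}=\{a,b\}$ with $a<b$ is critical, and all other alternatives are at least two votes behind both. Then there are two potential winners exactly when $s_a=s_b$ or $s_b=s_a+1$. By Lemma 1(a), $\mathrm D^+$ equals the integrand of $T_{ab}$, and the integrands of the other critical pairs vanish.

All integrands are $O(n)$, which completes the proof. ∎

*Proof of Lemma 3.* Let $S=s_a-s_b$, and let $Z$ be the number of agents in $\mathcal T_a$ minus the number in $\mathcal T_b$. The margin of $a$ over $b$ is $S+Z$. By (7),
$$T_{ab}=\rho^n\,\mathbb E_{\pi^*}\Big[\sum\nolimits_jV(R_j)\,\big(\mathbf 1\{S=0,Z\le-1\}-\kappa\mathbf 1\{S=-1,Z\ge1\}\big)\Big].$$
The $n$ agents contribute equally, so we condition on the last one. From now on, $(S,Z)$ refers to the other $n-1$ agents and probabilities are taken under $\pi^*$. Then
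$$\begin{aligned}\frac{T_{ab}}{n\rho^{n-1}}={}&A\Pr(S=-1,Z\le-1)-B\Pr(S=1,Z\le-1)\\&+G\Pr(S=0,Z\le-2)-H\Pr(S=0,Z\le0)\\&-\kappa\big[A\Pr(S=-2,Z\ge1)-B\Pr(S=0,Z\ge1)\\&\qquad+G\Pr(S=-1,Z\ge0)-H\Pr(S=-1,Z\ge2)\big].\end{aligned}\tag{8}$$
The walk $(S,Z)$ takes each of the steps $(\pm1,0)$ with probability $v/2$. It takes $(0,1)$ with probability $p/\rho$ and $(0,-1)$ with probability $q/\rho$.

Let $f_s=\Pr(S=s)=f_{-s}$. Fourier inversion gives $f_0=J_0$, $f_1=J_0-J_1$ and $f_2=J_0-4J_1+2J_2$. Hence
$$F=(A-B)f_1+(G-H)f_0,\qquad F'=Af_2-Bf_0+(G-H)f_1.$$

**Case $p\ne q$.** If $p<q$, then $Z\le-2$ except with negligible probability, and (8) reduces to $F$. If $p>q$, then $Z\ge2$ except with negligible probability, and (8) reduces to $-\kappa F'$.

**Case $p=q$.** Let $g_{sz}=\Pr(S=s,Z=z)$, which is even in each index. By symmetry,
$$\Pr(S=s,Z\ge0)=\tfrac12(f_s+g_{s0}),\qquad\Pr(S=s,Z\ge1)=\tfrac12(f_s-g_{s0}),$$
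and $\Pr(S=s,Z\ge2)=\tfrac12(f_s-g_{s0})-g_{s1}$. Substituting these into (8) gives $\frac12(F-\kappa F'-Y)$, where
$$Y=(A-B)g_{10}+2Gg_{01}+(G+H)g_{00}+\kappa\big[Bg_{00}-Ag_{20}+2Hg_{11}+(G+H)g_{10}\big].$$
We have
$$g_{sz}=\frac1{(2\pi)^2}\int_0^{2\pi}\!\!\int_0^{2\pi}\cos(s\theta)\cos(z\theta')\,\big(v\cos\theta+(1-v)\cos\theta'\big)^{n-1}d\theta\,d\theta'.$$
This vanishes unless $s+z\equiv n-1\pmod2$. In that case, the two points of the torus where the base has modulus one contribute equally. Laplace's method gives a complete expansion in integer powers of $1/n$, with first term $2/\big(2\pi n\sqrt{v(1-v)}\big)$.

For even $n$, the coefficients of the surviving terms of $Y$ sum to $A-B+2G+\kappa(G+H)$. For odd $n$, they sum to $G+H+\kappa(B-A+2H)$. In both cases the sum is $h_n$. ∎

## Appendix C: Expansions with a Uniform Remainder

**Lemma 5.** *Let $\xi_1,\xi_2,\dots$ be i.i.d. in $\mathbb Z^d$, with finite support, mean zero and nonsingular covariance $\Sigma$. For $b\in\mathbb Z^d$, the sequence $x_n=\Pr(\xi_1+\dots+\xi_{n-1}\ge b)$ is regular, where the inequality is coordinatewise. Its period can be taken to be $1$ if $0$ is in the support.*

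*Proof.* Below, $C$ denotes constants that do not depend on $n$ or $K$.

**Step 1: An integral formula.** Let $M(z)=\mathbb E\,e^{z\cdot\xi_1}$ and $\tau=n^{-1/2}$, and let $\vec1$ be the all-ones vector. Expanding each factor $(1-e^{-z_l})^{-1}$ as a geometric series shows that
$$x_n=\frac1{(2\pi)^d}\int_{(\mathbb R/2\pi\mathbb Z)^d}\frac{M(z)^{n-1}e^{-b\cdot z}}{\prod_l(1-e^{-z_l})}\,dx,\qquad z=\tau\vec1+ix.\tag{9}$$

Let $\Gamma$ be the set of points $g$ of the torus with $|M(ig)|=1$. Equivalently, $e^{ig\cdot\xi_1}$ takes a single value $\zeta_g$ on the support. Differences of support points span $\mathbb R^d$, so $\Gamma$ is a finite group. The map $g\mapsto\zeta_g$ is a homomorphism, so $\zeta_g^{|\Gamma|}=1$. If $0$ is in the support, then $\zeta_g=1$. In all cases $M(z+ig)=\zeta_gM(z)$.

Let $\sigma>0$ be the least eigenvalue of $\Sigma$. Choose $\delta>0$ so small that the $\delta$-balls around the points of $\Gamma$ are disjoint and the following hold on a neighborhood of the complex ball $|z|\le4\delta$:

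- the function $\psi=\log M$ is holomorphic, and $|\psi(z)-\frac12z^{\mathsf T}\Sigma z|\le\frac\sigma4|z|^2$;
- for each $g\in\Gamma$, the function
$$a_g(z)=\frac{e^{-b\cdot(z+ig)}}{M(z+ig)}\prod_l\frac{z_l}{1-e^{-z_l-ig_l}}$$
is holomorphic and bounded.

Outside the $\delta$-balls, $|M(\tau\vec1+ix)|$ is bounded away from $1$ for large $n$. Each factor of the denominator in (9) has modulus at least $\tau/2$. So that region contributes a negligible amount.

In the ball around $g$, substitute $z=ig+\tau y$ with $y=\vec1+it$ and $t\in\mathbb R^d$. This ball contributes
$$\frac{\zeta_g^n}{(2\pi)^d}\int_{|t|\le\delta/\tau}\Psi_t(\tau)\,dt,\qquad\Psi_t(\tau)=\frac{\exp\big(\psi(\tau y)/\tau^2\big)\,a_g(\tau y)}{\prod_ly_l}.\tag{10}$$

**Step 2: Taylor expansion in $\tau$.** Fix $t$. Since $\psi$ vanishes to second order at $0$, the function $\Psi_t$ is holomorphic in the complex disc $|\tau|\le4\delta/|y|$. We have $|y_l|\ge1$ and $\operatorname{Re}(y^{\mathsf T}\Sigma y)\le C-\sigma|y|^2$. Hence $|\Psi_t|\le Ce^{-\sigma|y|^2/4}$ on that disc. By Cauchy's estimates, its Taylor coefficients satisfy
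$$|\Psi_{t,j}|\le Ce^{-\sigma|y|^2/4}\big(|y|/4\delta\big)^j.$$

Return to $\tau=n^{-1/2}$, take $n$ so large that $\tau\sqrt d\le\delta$, and put $r=\tau|y|/4\delta$.

- If $|t|\le\delta/\tau$, then $r\le\frac12$. The Taylor remainder after $K$ terms is at most $2Ce^{-\sigma|y|^2/4}r^K$.
- If $|t|>\delta/\tau$, then $4r\ge1$. The sum of the absolute values of the first $K$ terms is at most $2Ce^{-\sigma|y|^2/4}(4r)^K$.

The integral in (10) therefore differs from $\sum_{j<K}\tau^j\int_{\mathbb R^d}\Psi_{t,j}\,dt$ by at most
$$2C(\tau/\delta)^K\int_{\mathbb R^d}|y|^Ke^{-\sigma|y|^2/4}\,dt.$$
Since $|y|^Ke^{-\sigma|y|^2/8}\le(4K/\sigma)^{K/2}$, this is at most $C(CK/n)^{K/2}$ after enlarging $C$. Summing over $g\in\Gamma$ and taking real parts proves (4). ∎

*Proof of Lemma 4.* Write the indicator of the $i$-th inequality as $\chi_i=\mathbf 1\{\Phi_i>\beta_i\}$, where $\beta_i=b_i-\frac12$. Then $Q$ is a linear combination of products $\prod_{i\in I}\chi_i$.

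We first remove linear dependencies, using the relation of [16]. Suppose that $\sum_{i\in I}t_i\varphi_i=0$ with $I$ nonempty and every $t_i\neq0$. After changing all signs if necessary, $\sum_it_i\beta_i\ge0$. Then $\sum_it_i(\Phi_i-\beta_i)\le0$, so the summands cannot all be positive. On every profile, therefore,
$$\prod_{i\in I:\,t_i>0}\chi_i\prod_{i\in I:\,t_i<0}(1-\chi_i)=0.$$
This expresses $\prod_{i\in I}\chi_i$ through products over proper subsets of $I$. By induction on the degree, $Q$ is a linear combination of products for which the functions $(\varphi_i)_{i\in I}$ are linearly independent.

It suffices to treat one such product, and the empty product is trivial. The vector $\xi(R)=(\varphi_i(R))_{i\in I}$ has mean zero. Its covariance is nonsingular, because $\pi$ is strictly positive and the $\varphi_i$ are independent. With $b=(b_i)_{i\in I}$, symmetry among the agents gives
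$$\frac1n\,\mathbb E\Big[\prod_{i\in I}\chi_i\sum_jg(R_j)\Big]=\sum_R\pi(R)g(R)\Pr\Big(\sum_{j=1}^{n-1}\xi(R_j)\ge b-\xi(R)\Big).$$
Lemma 5 applies to each term, including its statement about the period. ∎

## Appendix D: Every Order Occurs

*Proof of Theorem 3.* Let $k=m-2\ge3$ and $\lambda=1/(k+1)$. We fix the probabilities of first choices: $\lambda_c=\lambda$ for $c\le k$, and $\lambda_{m-1}=\lambda_m=\lambda/2$. The leaders are $1,\dots,k$. With $s_0=s_{m-1}+s_m$, the vector $(s_0,s_1,\dots,s_k)$ is multinomial with equally likely cells.

Let $I$ be the set of leaders with the highest score among the leaders. For $c\le k$, put
$$Q_c=\mathbf 1\{\min I=c\}-\mathbf 1\{\max I=c\}.$$
Note that $\sum_cQ_c=0$ and $\sum_cQ_cs_c=0$. For a real $k\times m$ matrix $X$, define
$$\Lambda_n(X)=\sum_{c\le k}\mathbb E\Big[Q_c\sum_dX_{cd}\,s_d\Big],\qquad\bar X_c=\sum_d\lambda_dX_{cd}.$$

The functions defining the score differences between leaders vanish on rankings that put $m$ first. Also, $Q_c=0$ unless $|I|\ge2$, an event of probability $O(n^{-1/2})$. So Lemma 4 gives $\Lambda_n(X)$ a complete expansion $\sum_{j\ge0}c_j(X)n^{(1-j)/2}$. Its coefficients are independent of $n$ and linear in $X$.

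**Step 1: Realize $\Lambda_n$ as an EADPoA.** Suppose that $\bar X_2>\bar X_3>\dots>\bar X_k$. We show that for small $t>0$, some strictly positive $\pi$ satisfies $E_n=t\Lambda_n(X)$ up to a negligible term.

Subtracting a constant from a column of $X$ changes neither $\Lambda_n(X)$ nor the differences of the $\bar X_c$. So assume that $X_{cc}=0$ for all $c\le k$.

For each first choice $d$, define an antisymmetric array $\theta^d$ on $\mathcal A\setminus\{d\}$ as follows. Put $\theta^d_{cc'}=1$ for leaders $c>c'$. Fix a non-leader $e\ne d$, and for each leader $c\neq d$ choose $\theta^d_{ce}$ so that $\sum_{c'}\theta^d_{cc'}=X_{cd}$. Entries not determined by these rules and antisymmetry are zero.

Start from the uniform distribution on the rankings that put $d$ first. Moving mass between two rankings that differ by an adjacent swap changes only the comparison of the swapped pair. For small $t$, we thus obtain a strictly positive $\pi$ with the prescribed $\lambda_d$ and
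$$\Pr(c\succ c'\mid\mathit{top}=d)=\tfrac12+t\,\theta^d_{cc'}\qquad(c,c'\ne d,\ c\ne c').$$
Borda utility counts the alternatives ranked lower. Hence, for each leader $c$,
$$\mathbb E\big[\mathrm{SW}(c)\mid s_1,\dots,s_m\big]=\frac{(m-2)n}2+\frac m2s_c+t\sum_dX_{cd}\,s_d.\tag{11}$$

On typical profiles, every leader beats all leaders of smaller index, and $\mathrm{SW}(2)>\dots>\mathrm{SW}(k)$. If $|W|\ge2$, Lemma 1(b) gives $\mathrm{EW}(P)=W\setminus\{\min W\}$. This set does not contain $1$, so its welfare minimizer is $\max W$. The same is trivially the minimizer if $|W|=1$.

The truthful winner is $\min I$, and members of $W\setminus I$ have a smaller index than the winner. So $\max W=\max I$, and $\mathrm D^+=\sum_cQ_c\,\mathrm{SW}(c)$ on typical profiles. The claim now follows from (11).

**Step 2: Three basic quantities.** For a set $I_0$ of $i\ge2$ leaders, define
$$P_i(n)=\Pr(I=I_0),\qquad\nu_i=\mathbb E[s_0-\lambda n;\ I=I_0],\qquad\eta_i=\mathbb E[s_a-s_d;\ I=I_0].$$
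In the last expression, $i\le k-1$, $a\in I_0$, and $d$ is a leader outside $I_0$. By symmetry, these quantities depend on $I_0$ only through $i$. We claim that
$$P_i(n)=\Theta\big(n^{-(i-1)/2}\big),\qquad\nu_i=\Theta\big(n^{-(i-1)/2}\big),\qquad\eta_i=\Theta\big(n^{1-i/2}\big).\tag{12}$$

By Stirling's formula, outside an event of negligible probability, a value $y$ of $(s_1,\dots,s_k)$ has probability at most $Cn^{-k/2}\exp(-\varepsilon|y-\lambda n\vec1|^2/n)$. This probability is $\Omega(n^{-k/2})$ when $|y-\lambda n\vec1|=O(\sqrt n)$.

The event $I=I_0$ leaves $k-i+1$ free coordinates. Summing over them gives the upper bounds for $P_i$ and $\eta_i$. For the lower bounds, note that the integrands are nonnegative. Restrict the common score of $I_0$ to $[\lambda n,\lambda n+\sqrt n]$ and the other leaders' scores to $[\lambda n-2\sqrt n,\lambda n-\sqrt n]$.

A vote for a non-leader does not affect $I$, so $\mathbb E[s_0;I=I_0]=\lambda nP_i(n-1)$. Thus $\nu_i=\lambda n\big(P_i(n-1)-P_i(n)\big)$. By Lemma 4, $P_i(n)$ has a complete expansion with constant coefficients, and its first term is a positive multiple of $n^{-(i-1)/2}$. Subtracting the two expansions gives the estimate for $\nu_i$.

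**Step 3: One matrix for each order.** For each $0\le j\le k-2$, we find a matrix $X^j$ with $\bar X^j_2=\dots=\bar X^j_k=0$ whose first nonzero coefficient is $c_j(X^j)$. We specify row $c$ by the linear form $\sum_dX_{cd}s_d$, and unspecified rows are zero.

*Order $j=0$.* Let row $1$ be $s_0$. Then
$$\Lambda_n=\lambda n\sum_{i=2}^k\binom{k-1}{i-1}P_i(n-1)=\Theta(\sqrt n).$$

For $j\ge1$, put $r=j-1$ and $x_l=(-1)^{r-l}\binom rl$ for $0\le l\le r$. These are the weights of the $r$-th finite difference. They annihilate polynomials of degree less than $r$, and they send a polynomial of degree $r$ to $r!$ times its leading coefficient.

*Even $j\ge2$.* The quantity $s_0-\lambda n$ is a linear form in the scores with mean zero. Counting the sets $I_0$ with minimum $c$ and those with maximum $c$ gives
$$\mathbb E[Q_c(s_0-\lambda n)]=\sum_{i=2}^k\nu_i\left[\binom{k-c}{i-1}-\binom{c-1}{i-1}\right].$$
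Let row $1+l$ be $x_l(s_0-\lambda n)$. The terms with $i\le r$ cancel. Since $r$ is odd, the term $i=r+1$ becomes $-2\nu_{r+1}$. By (12), the later terms are of smaller order. So $\Lambda_n=-\Theta(n^{-r/2})$.

*Odd $j$.* Let $2\le c\le k-1$, and let $|I_0|=i$. If $\min I_0=c$, then $\mathbb E[s_1-s_k;I=I_0]$ equals $-\eta_i$ when $k\in I_0$, and is zero by symmetry otherwise. If $\max I_0=c$, it equals $\eta_i$ when $1\in I_0$, and is zero otherwise. Hence
$$\mathbb E[Q_c(s_1-s_k)]=-\sum_{i=2}^{k-1}\eta_i\left[\binom{k-1-c}{i-2}+\binom{c-2}{i-2}\right].$$
Let row $2+l$ be $x_l(s_1-s_k)$, which is possible because $r+2\le k-1$. The terms with $i\le r+1$ cancel. Since $r$ is even, the term $i=r+2$ becomes $-2\eta_{r+2}$. By (12), again $\Lambda_n=-\Theta(n^{-r/2})$.

In both cases $n^{-r/2}=n^{(1-j)/2}$, as required.

**Step 4: Cancel the first $j$ coefficients.** Start with the matrix $X_{cd}=-c$, which satisfies $\bar X_2>\dots>\bar X_k$. Add suitable multiples of $X^0,X^1,\dots,X^j$ in turn, so that
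$$c_0(X)=\dots=c_{j-1}(X)=0,\qquad c_j(X)=\pm1.$$
Each addition preserves the earlier coefficients and leaves $\bar X_2,\dots,\bar X_k$ unchanged. Step 1 then gives a strictly positive $\pi$ with $E_n\sim\pm t\,n^{(1-j)/2}$. ∎
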